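\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\operatorname{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}

\title{The Network Function Is Enough:\\ A Converse to the Isomorphism Theorem for All Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Isomorphic neural networks have the same network function. We prove a converse that holds on every acyclic quiver and for every choice of weights, with no genericity assumption. For GELU, its tanh approximation and SiLU, two networks have the same function if and only if they are related by pruning, merging duplicate neurons and the identity $\sigma(z)-\sigma(-z)=z$. For Mish, pruning and merging suffice. Each such function therefore has an essentially unique smallest network, whose pre-activations appear up to sign in every other network with that activation computing it. This answers, for these activations, a question of Fefferman that Vla\v{c}i\'c and B\"olcskei settled for activations of tanh type. In a larger class of neuron-wise activations, uniqueness holds exactly when $z^2$ cannot be formed. We also treat architectures with attention, normalization and gating, where we show that equality of functions survives corresponding interventions on the hidden units. The proofs use differential algebra.
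\end{abstract}

\section{Introduction}

Much of what is said about a trained neural network is said about its hidden neurons. Such statements describe the learned function only if another network computing that function would have the same neurons. Quiver representations give a language for this concern. \citet{AJ} defined isomorphisms of neural networks and proved that they preserve the network function. Since isomorphisms rescale hidden activations, \citet{LRA} proposed to study instead a matrix that the network attaches to each input, and proved that it is invariant.

Both results go from isomorphism to equality. Their value depends on the converse: \emph{if two networks have the same function, how are they related?} If there were many further symmetries, invariance under isomorphisms would be too weak a requirement. If there are few, the hidden neurons themselves are attached to the function.

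A useful answer has to cover all weights. Pruning, weight sharing and regularization lead to special weights, and a large network that reproduces a small one is degenerate. The answer should also compare different architectures. We give such an answer for several smooth activations in current use. The idea is to treat the neurons as elements of a differential field. There we prove that they satisfy no unexpected relations, and we construct derivations that act as interventions on single neurons while depending only on the functions computed.

Our contributions are the following.
\begin{itemize}
\item[1] We classify all pairs of networks with the same function, on arbitrary quivers and with arbitrary weights, for GELU, its tanh approximation, SiLU and Mish (Theorem \ref{thm:main}).
\item[2] We deduce the exact minimal size and depth of every such function, an equivalence test, and the fact that the matrices of \citet{LRA} depend only on the function (Corollaries \ref{cor:min}--\ref{cor:matrix}).
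\item[3] We extend uniqueness to a class of activations that may vary from neuron to neuron, under a necessary and sufficient condition (Theorem \ref{thm:family}).
\item[4] For architectures built from elementary operations and GELU, including transformers, we prove that networks with the same function respond identically to corresponding interventions (Theorem \ref{thm:shift}). Distinct GELU neurons that affect the output must reappear in every such network with the same function (Corollary \ref{cor:transformer}).
\end{itemize}

\section{Previous Work}

The quiver formalism is due to \citet{AJ}, and the induced matrices to \citet{ABHR} and \citet{LRA}. \citet{Arm26} showed that, for activations of the ReLU family, the matrix at a regular input depends only on the germ of the network function. That proof identifies $\sigma(z)/z$ with $\sigma'(z)$, which is not possible for the activations considered here.

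Uniqueness of tanh networks was proved by \citet{Sus} for one hidden layer, and by \citet{Fef} for deep fully connected networks under genericity conditions. Fefferman asked for minimal hypotheses and for other activations. The closest work to ours is that of \citet{VB}. They reduced the problem on arbitrary acyclic graphs to the absence of irreducible networks computing zero, and solved it for a class of activations of tanh type. Our scheme of first reducing and then comparing networks follows theirs. They leave outside their theory the identities with a nonconstant affine right-hand side, such as $\sigma(z)-\sigma(-z)=z$. This identity is a known source of redundancy for GELU and SiLU \citep{MSGB}. We prove that it is the only nontrivial one, at any depth.

Among recent results, \citet{KMMM} and \citet{CH} characterize identifiable weights of multilayer perceptrons (MLPs) with generic polynomial activations, and \citet{Kon} studies identifiability within the family of LLaMA-style decoders. ReLU behaves differently. Most ReLU architectures have an open set of identifiable parameters \citep{GM}, but arbitrary equivalences are described through many-valued logic \citep{ZB}, and every ReLU function can be rewritten with two hidden layers \citep{BHRSY}.

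Our main tool is the method of differential forms of \citet{Ax} and \citet{Ros}. Proposition \ref{prop:forms} adapts it to the Gaussian distribution function. It belongs to the line of structure theorems of \citet{Ris}, \citet{RC} and \citet{SSC}, and its proof uses connection forms in the spirit of \citet{BCFN}. The use of Ax's theorem to construct derivations appears in \citet{Kir}, and identities between exponential terms were studied by \citet{HR}. These methods are not ours. Our contribution is the classification and invariance results for networks.

\section{Mathematical Background: Notation and Basic Results}

A \emph{network quiver} is a finite acyclic directed graph without parallel arrows. It has $d$ input vertices, which receive no arrows, $k$ output vertices, which emit none, and any number of hidden vertices. A \emph{neural network} $(W,f)$ has a real weight $W_{vq}$ on each arrow $q\to v$, a bias $b_v$ at each non-input vertex, and an activation $f_v$ at each hidden vertex. We count the biases as part of $W$ and identify an arrow of weight zero with a missing arrow. Setting $a_i=x_i$ at the inputs, the \emph{pre-activations} and \emph{activations} are the functions of $x\in\R^d$ given by
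\[
z_v=b_v+\sum_q W_{vq}a_q,\qquad a_v=f_v(z_v).
\]
The network function $\Psi(W,f)$ lists the $z_v$ at the outputs. The \emph{row} of $v$ is $(b_v,(W_{vq})_q)$, and the \emph{column} of $q$ is $(W_{vq})_v$. The \emph{depth} is the largest number of hidden vertices on a directed path. Convolutions and skip connections are special cases of this definition.

Two networks are \emph{equivalent} if their functions agree on a nonempty open set. Our activations are real analytic, so equivalent networks agree everywhere. An \emph{isomorphism} is given by nonzero scalars $\tau_v$ at the hidden vertices. It multiplies the row of $v$ by $\tau_v$, divides its column by $\tau_v$, and replaces $f_v(z)$ by $\tau_vf_v(z/\tau_v)$. Isomorphic networks are equivalent \citep[Theorem 4.13]{AJ}.

Let $\Phi$ be the standard Gaussian distribution function, and fix $p(z)=p_1z+p_3z^3$ with $p_1,p_3>0$. Throughout, $\sigma$ denotes one of
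\[
\mathrm{GELU}(z)=z\Phi(z),\quad \gamma(z)=\frac{z}{1+e^{-p(z)}},\quad \mathrm{SiLU}(z)=\frac{z}{1+e^{-z}},\quad \mathrm{Mish}(z)=z\tanh\log(1+e^z).
\]
The usual tanh approximation of GELU is $\gamma$ for one choice of $p$. A \emph{$\sigma$-network} has $f_v=\sigma$ at every hidden vertex. Write $\sigma(z)=z\,s(z)$. The first three activations satisfy $s(z)+s(-z)=1$, that is,
\begin{equation}\label{eq:flip}
\sigma(z)=\sigma(-z)+z.
\end{equation}
We call two vectors, or two functions, \emph{twins} if they are equal or, when $\sigma$ is not Mish, opposite.

The matrix $\M(W,f)(x)$ of \citet{LRA}, with one column added for the biases, is defined as follows. Let $\mathbf e_0,\dots,\mathbf e_d$ be the standard basis of $\R^{d+1}$ and put
\[
m_v=b_v\mathbf e_0+\sum_{i\text{ input}}W_{vi}x_i\mathbf e_i+\sum_{q\text{ hidden}}W_{vq}\,s(z_q)\,m_q .
\]
The rows of $\M(W,f)(x)$ are the $m_v$ at the outputs. The entries of $m_v$ sum to $z_v$.

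We use three \emph{moves} on $\sigma$-networks.
\begin{itemize}
\item \emph{Prune.} Remove a hidden vertex with no outgoing arrow. Or remove a hidden vertex $q$ with no incoming arrow, after adding $W_{vq}\sigma(b_q)$ to every $b_v$.
\item \emph{Merge.} If two hidden vertices have equal rows, add the column of the first to that of the second and remove the first.
\item \emph{Flip} (not for Mish). For a hidden vertex $q$, add $W_{vq}$ times the row of $q$ to the row of every $v$, and then negate the row of $q$.
\end{itemize}
A $\sigma$-network is \emph{reduced} if every hidden vertex has an incoming and an outgoing arrow, and no two hidden vertices have twin rows. This condition is read directly from the weights.

\begin{Lemma}\label{lem:moves}
The moves preserve $\Psi$ and $\M$, do not increase the depth, and change the pre-activations of the remaining vertices at most by a sign. A $\sigma$-network with $N$ hidden vertices can be reduced in at most $2N$ moves.
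\end{Lemma}
\begin{proof}
A vertex with no incoming arrow has $s(z_q)m_q=\sigma(b_q)\mathbf e_0$, and vertices with equal rows have equal $z$ and $m$. A flip negates $z_q$ and $m_q$. It changes no other $z_v$ or $m_v$, by \eqref{eq:flip} and $s(z)m=s(-z)(-m)+m$. Merged vertices have the same parents, and a flip only adds shortcuts, so neither cycles nor longer paths appear. Finally, a network that is not reduced loses a hidden vertex after at most two moves.
\end{proof}

\section{Theoretical Results}

The three theorems of this section are proved in Appendix \ref{app:proofs}, using the algebra of Appendix \ref{app:algebra}. The corollaries have short proofs, which we give here.

\begin{Theorem}\label{thm:main}
Two reduced $\sigma$-networks, on any network quivers and with any real weights, are equivalent if and only if they differ by flips and a relabelling of the hidden vertices. Consequently, two arbitrary $\sigma$-networks are equivalent if and only if the moves bring them to the same network, up to relabelling.
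\end{Theorem}

For Mish there are no flips, so the function determines the reduced quiver and every weight on it. In all four cases, extra neurons cannot replace the original ones.

\begin{Corollary}\label{cor:min}
Let $(W,f)$ be a reduced $\sigma$-network. Every equivalent $\sigma$-network contains distinct hidden vertices with pre-activations $\pm z_q$, one for each hidden vertex $q$ of $(W,f)$, and has at least the depth of $(W,f)$. Equivalence of two $\sigma$-networks can be decided with polynomially many exact arithmetic operations, equality tests and evaluations of $\sigma$.
\end{Corollary}
\begin{proof}
Reduce the second network and apply Theorem \ref{thm:main} and Lemma \ref{lem:moves}. For the test, place the two networks side by side, subtract their outputs and reduce. By the theorem, they are equivalent exactly when the result has no hidden vertex and all its weights and biases are zero.
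\end{proof}

An MLP has arrows only between consecutive layers, and a flip usually destroys this property. This leads to an exact criterion.

\begin{Corollary}\label{cor:mlp}
Let $\sigma$ be GELU, $\gamma$ or SiLU, and let $(W,f)$ be a reduced MLP. The following are equivalent.
\begin{enumerate}
\item Every equivalent MLP with activation $\sigma$ and no more hidden neurons is a relabelling of $(W,f)$.
\item For every nonempty subset $T$ of a hidden layer, the matrix $\big(\sum_{q\in T}W_{vq}W_{qr}\big)_{v,r}$ is nonzero.
\end{enumerate}
\end{Corollary}
\begin{proof}
If the matrix vanishes, flipping $T$ gives an MLP. It is not a relabelling, because hidden pre-activations of a reduced network are never opposite, as shown in the proof of Theorem \ref{thm:main}.

Conversely, an MLP as in (1) is reduced by Corollary \ref{cor:min}, so it arises by flipping a set $T$. Its activations $a'_q$ satisfy $a_q=a'_q+\mathbf 1_T(q)z_q$. Substituting, for $v$ in layer $\ell+1$, its weights into $v$ are, up to sign, $W_{vq}$ from $q$ in layer $\ell$ and $\sum_{q\in T}W_{vq}W_{qr}$ from $r$ in layer $\ell-1$. All original arrows persist, so every vertex reached from an input keeps its layer. The weights of the second kind must then vanish, and (2) forces $T=\emptyset$.
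\end{proof}

Next we strengthen the invariance theorem of \citet{LRA} from isomorphic to equivalent networks. Since no weights are excluded, we also obtain a uniform stability bound.

\begin{Corollary}\label{cor:matrix}
Two $\sigma$-networks are equivalent if and only if they have the same matrix at every input. Moreover, fix two network quivers, a bound on the weights and biases, and a closed ball $B\subset\R^d$. There are $C,\delta>0$ such that all $\sigma$-networks $(W,f)$ and $(V,g)$ on these quivers obeying the bound satisfy
\[
\sup_B\|\M(W,f)-\M(V,g)\|\le C\sup_B\|\Psi(W,f)-\Psi(V,g)\|^{\delta}.
\]
\end{Corollary}
\begin{proof}
The first claim follows from Theorem \ref{thm:main}, Lemma \ref{lem:moves} and the row sums. With Euclidean norms, $F=\int_B\|\Psi(W,f)-\Psi(V,g)\|^2$ and $G=\|\M(W,f)(x)-\M(V,g)(x)\|^2$ are analytic in $(W,V,x)$, and $G$ vanishes wherever $F$ does. For such functions the \L ojasiewicz inequality gives $G\le C F^{\delta}$ on any closed ball \citep[Theorem 6.4]{BM}.
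\end{proof}

In the quiver formalism each neuron may have its own activation, and we now allow this. An \emph{atom} is one of the functions
\[
e^{\lambda z},\qquad \frac{z^m}{(e^{\lambda z}-\rho)^n},\qquad z^m\Phi(az+b),\qquad \gamma(az+b),
\]
where $\lambda,\rho\in\CC\setminus\{0\}$, $a\in\R\setminus\{0\}$, $b\in\R$, and $m\ge0$, $n\ge1$ are integers. Let $\cE$ be the space of real analytic functions $\R\to\R$ that are a polynomial plus a finite complex linear combination of atoms. A \emph{family} is a real subspace $\cA\subset\cE$ that contains $1$ and $z$ and is closed under real affine substitutions. For example, the elements of $\cE$ with at most linear growth form a family. It contains our four activations, tanh, the logistic function, erf and sine.

Suppose every hidden vertex has an incoming arrow. A \emph{bundle} $B$ is a maximal set of hidden vertices with proportional incoming weight vectors, ignoring biases. Thus $z_v=\lambda_vz_B+b_v$ for $v\in B$, where $z_B$ is a fixed weighted sum of the activations of the common parents. The network is \emph{irredundant} if, in each bundle, the columns are linearly independent and the functions $z\mapsto f_v(\lambda_vz+b_v)$ are linearly independent modulo affine functions. Either kind of dependence lets us eliminate a vertex, so every network with activations in $\cA$ is equivalent to an irredundant one. Put
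\[
H_B=\operatorname{span}_{\R}\big(\{1,z_B\}\cup\{a_v:v\in B\}\big).
\]

\begin{Theorem}\label{thm:family}
For a family $\cA$, the following are equivalent.
\begin{enumerate}
\item The function $z^2$ is not in $\cA$.
\item Any two equivalent irredundant networks with activations in $\cA$ admit a bijection $B\mapsto B'$ between their bundles such that $H_{B'}=H_B$ and $z_{B'}=\tau_Bz_B+c_B$, with real constants $\tau_B\ne0$ and $c_B$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The proof shows that, under (1), the functions $1$, $x_i$ and $a_v$ of an irredundant network are linearly independent. The weights of the second network are therefore determined by the first network and the changes of basis in the spaces $H_B$. Isomorphisms of neural networks are the changes that multiply $z_v$ and $a_v$ by the same scalar.
\end{Remark}

Transformers also multiply and divide hidden values. To include them, define a \emph{computation quiver} on a connected open set $U\subset\R^d$ as a finite acyclic quiver whose sources carry input coordinates or real constants, and whose other vertices apply one of the gates
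\[
z+z',\quad zz',\quad 1/z,\quad \sqrt z,\quad \exp z,\quad \log z,\quad \sin z,\quad \cos z,\quad \Phi(z).
\]
On $U$, arguments of $1/z$ must be nonzero, and those of $\sqrt z$ and $\log z$ positive. We write $a_v$ for the function computed at $v$, $z_v$ for the argument of a unary gate, and $\Psi$ for the values at designated outputs. Softmax attention, layer normalization and gated units have this form. ReLU and max-pooling do too, after shrinking $U$ so that each follows one branch.

A \emph{shift} $u$ assigns a real number $u_v$ to each vertex of type $\exp$, $\log$ or $\Phi$, and replaces its gate by
\[
\exp(z+u_v),\qquad \log z-u_v,\qquad \Phi(z)+u_v,
\]
respectively. The resulting values $a_v(x,u)$ are analytic near $U\times\{0\}$. The \emph{effect} of $v$ is the function $E_v=\partial\Psi/\partial u_v$ at $u=0$, which backpropagation computes. The \emph{label} $y_v$ is the unshifted function $z_v$ for $\exp$ and $\Phi$, and $a_v$ for $\log$. A shift is \emph{consistent} if it satisfies two conditions.
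\begin{itemize}
\item At $\Phi$-vertices, $u_v=0$ if $y_v$ is constant, and $u_v=\pm u_w$ if $y_v=\pm y_w$, with the same sign.
\item For integers $n_v$ indexed by the $\exp$- and $\log$-vertices, $\sum n_vu_v=0$ whenever $\sum n_vy_v$ lies in $\R+\operatorname{span}_{\Q}\{y_w^2: w\text{ a $\Phi$-vertex}\}$.
\end{itemize}
Consistent shifts form a vector space. To compare two networks, we regard them as one computation quiver with shared inputs.

\begin{Theorem}\label{thm:shift}
If two vertices of a computation quiver satisfy $a_v=a_w$ on $U$, then $a_v(x,u)=a_w(x,u)$ for all $(x,u)$ near $U\times\{0\}$ with $u$ consistent.
\end{Theorem}

\begin{Corollary}\label{cor:transformer}
Let two computation quivers have the same function on $U$.
\begin{enumerate}
\item Suppose the $\Phi$-vertices of the first have nonzero effects and nonconstant labels, distinct up to sign. Then each of these labels is, up to sign, the label of a $\Phi$-vertex of the second. If moreover $v_1,\dots,v_r$ are $\Phi$-vertices of the first with $\partial z_{v_{i+1}}/\partial u_{v_i}\not\equiv0$ at $u=0$ for all $i<r$, then the second has a directed path through $r$ $\Phi$-vertices.
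\item Suppose neither has $\Phi$-vertices. Suppose that the labels of the first are $\Q$-linearly independent modulo constants, and that its effects are $\Q$-linearly independent. Then each label of the first is a constant plus a rational linear combination of labels of the second.
\end{enumerate}
\end{Corollary}
\begin{proof}
(1) The shift equal to $\pm1$ at the $\Phi$-vertices with label $\pm y_v$, and zero elsewhere, is consistent. In the first quiver it touches only $v$. If it touched no vertex of the second, Theorem \ref{thm:shift} would give $E_v=0$. Now take this shift for $v=v_i$, and let $w$ be any $\Phi$-vertex of the second quiver with label $\pm y_{v_{i+1}}$. By the theorem, after adjoining a vertex computing $-z_w$ if needed, the equality $z_w=\pm z_{v_{i+1}}$ persists along the shift. So $z_w$ changes, and $w$ has a $\Phi$-ancestor with label $\pm y_{v_i}$. Iterating from $i=r-1$ down to $1$ gives the path.

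(2) Otherwise there is a $\Q$-linear, $\Q$-valued functional $\chi$ that vanishes on constants and on the labels of the second quiver, but not on all labels of the first. The shift $u_v=\chi(y_v)$ is consistent and leaves the second quiver unchanged. Hence $\sum_v\chi(y_v)E_v=0$ in the first, a contradiction.
\end{proof}

\section{Discussion}

\subsection{Dependence on the Activation}

Analyticity alone does not give uniqueness for all weights. For softplus, $\mathrm{sp}(z)=\log(1+e^z)$, we have
\[
\mathrm{sp}\big(x+\mathrm{sp}(y-x)\big)=\log(1+e^x+e^y)=\mathrm{sp}(x)+\mathrm{sp}\big(y-\mathrm{sp}(x)\big).
\]
These two networks share no neuron, although softplus satisfies \eqref{eq:flip} just as GELU does. The list of atoms cannot be enlarged freely either. For $h(z)=ze^{-z}$, one checks that $h(\mathrm{SiLU}(x))+h(\mathrm{SiLU}(-x))=0$.

\subsection{Transformers and Interventions}

Consider a pre-normalization GELU transformer, of embedding dimension at least two and with a positive constant in its layer normalization, that returns its final residual stream at every token. The first hypothesis of Corollary \ref{cor:transformer}(1) holds for almost all its weights. Indeed, each of its finitely many conditions is the nonvanishing of an analytic function, so one example for each suffices. For the labels, set the output matrices of all blocks to zero and choose the remaining weights generically. For an effect, also give that one neuron a nonzero outgoing vector. Nothing is assumed about the second network, which may have any size and design.

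For this architecture the shifted gates are always defined, so between two such transformers Theorem \ref{thm:shift} extends to all consistent shifts by analytic continuation. Setting a GELU neuron to zero at an input $x$ is the shift $u_v=-\Phi(z_v(x))$. Thus, if two equivalent transformers each have exactly one neuron with label $\pm y$, and the signs agree, ablating these neurons gives identical outputs. Part (2) of the corollary concerns quantities such as attention logits and SiLU gates, and recovers them only up to linear combinations.

\subsection{Limitations}

Our theorems concern exact equality on a continuum of inputs. That continuum may be a segment or the image of a generative network, since we can precompose both networks with its parametrization. A finite vocabulary of tokens does not suffice. Corollary \ref{cor:matrix} treats approximate equality, but we have no useful estimate of $C$ and $\delta$, so it says nothing quantitative about independently trained models.

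\section{Conclusion}

For GELU, its tanh approximation, SiLU and Mish, the three moves account for every coincidence between networks on quivers. After reduction, the hidden pre-activations are invariants of the function up to sign and order, and the induced matrices are invariants without any reduction. For GELU, the identity of individual neurons persists in the presence of attention and normalization. The main open problem is an effective version of these results for networks that agree only approximately.

\begin{thebibliography}{99}\small
\bibitem[Armenta(2026)]{Arm26} M. Armenta. Hidden activations are not enough I: Knowledge matrices as higher representations. arXiv:2609.34166, 2026.
\bibitem[Armenta et al.(2022)]{ABHR} M. Armenta, T. Br\"ustle, S. Hassoun and M. Reineke. Double framed moduli spaces of quiver representations. \emph{Linear Algebra Appl.} 650, 2022.
\bibitem[Armenta and Jodoin(2021)]{AJ} M. Armenta and P.-M. Jodoin. The representation theory of neural networks. \emph{Mathematics} 9(24), 2021.
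\bibitem[Ax(1971)]{Ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93, 1971.
\bibitem[Bierstone and Milman(1988)]{BM} E. Bierstone and P. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 1988.
\bibitem[Bl\'azquez-Sanz et al.(2021)]{BCFN} D. Bl\'azquez-Sanz, G. Casale, J. Freitag and J. Nagloo. A differential approach to Ax--Schanuel, I. arXiv:2102.03384, 2021.
\bibitem[Brunck et al.(2026)]{BHRSY} F. Brunck, C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
\bibitem[Chang and Hendi(2026)]{CH} X. Chang and Y. Hendi. Linear independence of polynomial compositions with bounded input degree. arXiv:2610.20825, 2026.
\bibitem[Fefferman(1994)]{Fef} C. Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10, 1994.
\bibitem[Grillo and Mont\'ufar(2026)]{GM} M. Grillo and G. Mont\'ufar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
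\bibitem[Henson and Rubel(1984)]{HR} C. W. Henson and L. Rubel. Some applications of Nevanlinna theory to mathematical logic: identities of exponential functions. \emph{Trans. Amer. Math. Soc.} 282, 1984.
\bibitem[Kirby(2010)]{Kir} J. Kirby. Exponential algebraicity in exponential fields. \emph{Bull. London Math. Soc.} 42, 2010.
\bibitem[Kohn et al.(2026)]{KMMM} K. Kohn, G. L. Marchetti, A. Massarenti and M. Mella. Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113, 2026.
\bibitem[Konda(2026)]{Kon} P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.
\bibitem[Leblanc et al.(2024)]{LRA} S. Leblanc, A. Rasolomanana and M. Armenta. Hidden activations are not enough: A general approach to neural network predictions. arXiv:2409.13163, 2024.
\bibitem[Martinelli et al.(2024)]{MSGB} F. Martinelli, B. \c{S}im\c{s}ek, W. Gerstner and J. Brea. Expand-and-Cluster: Parameter recovery of neural networks. \emph{ICML}, 2024.
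\bibitem[Risch(1979)]{Ris} R. Risch. Algebraic properties of the elementary functions of analysis. \emph{Amer. J. Math.} 101, 1979.
\bibitem[Rosenlicht(1976)]{Ros} M. Rosenlicht. On Liouville's theory of elementary functions. \emph{Pacific J. Math.} 65, 1976.
\bibitem[Rothstein and Caviness(1979)]{RC} M. Rothstein and B. Caviness. A structure theorem for exponential and primitive functions. \emph{SIAM J. Comput.} 8, 1979.
\bibitem[Singer et al.(1985)]{SSC} M. Singer, B. Saunders and B. Caviness. An extension of Liouville's theorem on integration in finite terms. \emph{SIAM J. Comput.} 14, 1985.
\bibitem[Sussmann(1992)]{Sus} H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5, 1992.
\bibitem[Vla\v{c}i\'c and B\"olcskei(2021)]{VB} V. Vla\v{c}i\'c and H. B\"olcskei. Affine symmetries and neural network identifiability. \emph{Adv. Math.} 376, 2021.
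\bibitem[Zhang and B\"olcskei(2026)]{ZB} Y. Zhang and H. B\"olcskei. Complete identification of deep ReLU networks through \L ukasiewicz logic. arXiv:2602.00266, 2026.
\end{thebibliography}

\appendix

\section{Differential Algebra}\label{app:algebra}

Let $U\subset\R^d$ be connected and open. Let $\cO$ be the ring of complex-valued real analytic functions on $U$, and $\cK$ its field of fractions. An element of $\cK$ killed by every $\partial/\partial x_i$ lies in $\CC$.

Let $\Omega$ be the $\cK$-vector space of K\"ahler differentials of $\cK$ over $\CC$, with its exterior derivative $\dd$. We use two standard facts. First, elements of $\cK$ are algebraically independent over $\CC$ exactly when their differentials are linearly independent. Second, linear forms on $\Omega$ correspond to $\CC$-derivations $D$ of $\cK$, through $(\dd h)(D)=Dh$. We write $\iota_D$ for contraction with $D$. We also use the following result of \citet{Ax}, in the form of \citet[Proposition 4]{Ros}.

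\begin{Lemma}\label{lem:ax}
Let $c_1,\dots,c_r\in\CC$ be $\Q$-linearly independent, $h_1,\dots,h_r\in\cK\setminus\{0\}$ and $h\in\cK$. If $\sum c_l\,\dd h_l/h_l=\dd h$, then every $h_l$ is constant.
\end{Lemma}

K\"ahler differentials need not obey the chain rule for transcendental functions. For $y\in\cO$ and real-valued $g\in\cO$, the failure is measured by
\[
\omega(y)=e^{-y}\,\dd(e^y)-\dd y,\qquad \eta(g)=\dd(\Phi(g))-\Phi'(g)\,\dd g .
\]
Both vanish on constants, $\omega$ is $\Q$-linear, and $\eta(-g)=-\eta(g)$.

\begin{Proposition}\label{prop:forms}
Let $y_1,\dots,y_n\in\cO$ be $\Q$-linearly independent modulo constants. Let $g_1,\dots,g_m\in\cO$ be real-valued, nonconstant and distinct up to sign. Then the $d+n+m$ forms $\dd x_l$, $\omega(y_i)$, $\eta(g_j)$ are linearly independent over $\cK$.
\end{Proposition}

\begin{proof}
Enlarge the list $(y_i)$ so that $-g_j^2/2\equiv\sum_i\kappa_{ji}y_i$ modulo constants, with $\kappa_{ji}\in\Q$. Put
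\[
\omega_i=\omega(y_i),\qquad \omega_j^*=\omega(-g_j^2/2)=\sum_i\kappa_{ji}\omega_i,\qquad \zeta_j=\eta(g_j)-\Phi(g_j)\,\omega_j^* .
\]
The forms $\omega_i$ and $\zeta_j$ vanish on each $\partial=\partial/\partial x_l$, so it suffices to prove that they are independent. From $\dd(\Phi'(g_j))=\Phi'(g_j)(\omega_j^*-g_j\,\dd g_j)$ we get
\[
\dd\omega_i=0,\qquad \dd\zeta_j=\omega_j^*\wedge\zeta_j .
\]
Hence $\iota_\partial\,\dd(c\theta)=(\partial c)\,\theta$ for $c\in\cK$ and $\theta$ any of these forms. Differentiating the coefficients of a linear relation therefore gives another relation. In particular, a relation with minimal support and one coefficient equal to $1$ has constant coefficients.

\emph{Step 1: the $\omega_i$ are independent.} Otherwise $\sum a_i\omega_i=0$ with $a_i\in\CC$ not all zero. Write $a_i=\sum_ln_{il}c_l$ with integers $n_{il}$ and $\Q$-linearly independent $c_l$. Lemma \ref{lem:ax} applies to $h_l=\exp\sum_in_{il}y_i$ and $h=\sum a_iy_i$. Each $\sum_in_{il}y_i$ is thus constant, so all $n_{il}$ vanish, a contradiction.

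\emph{Step 2: reduction to one Gaussian factor.} Suppose $J$ is a minimal set such that the $\zeta_j$, $j\in J$, are dependent modulo the $\omega_i$. There is a relation
\begin{equation}\label{eq:rel}
\sum_{j\in J}c_j\zeta_j=\sum_ia_i\omega_i,
\end{equation}
unique up to a scalar, with all $c_j\ne0$. We may take its coefficients constant. Applying $\dd$ gives $\sum c_j\,\omega_j^*\wedge\zeta_j=0$. Contract this with a derivation on which $\omega_i$ is $1$ and every other $\omega_{i'}$ is $0$. We find that $\sum_j c_j\kappa_{ji}\zeta_j$ lies in the span of $\omega_1,\dots,\omega_n$. By uniqueness, $\kappa_{ji}$ does not depend on $j\in J$.

Fix $j_0\in J$ and put $g=g_{j_0}$ and $\omega^*=\omega_{j_0}^*\neq0$. For $j\in J\setminus\{j_0\}$ we have shown that $\omega_j^*=\omega^*$ and that $g_j^2-g^2$ is a constant. It is nonzero because $g_j\ne\pm g$. Also $\omega^*\wedge\sum a_i\omega_i=0$, so the right side of \eqref{eq:rel} is $b\,\omega^*$ with $b\in\CC$.

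\emph{Step 3: an impossible differential equation.} Put $r=e^{g^2/2}\big(b+\sum_{j\in J}c_j\Phi(g_j)\big)$. The numbers $c_j'=c_je^{g^2/2}\Phi'(g_j)$ are nonzero constants, and \eqref{eq:rel} becomes
\[
\dd r-gr\,\dd g=\sum_{j\in J}c_j'\,\dd g_j=\sum_{j\in J}c_j'\,\frac{g}{g_j}\,\dd g .
\]
So $r$ is algebraic over $\CC(g)$. Extend the derivative with respect to $g$ to the finite extension generated by $r$ and the $g_j$, $j\in J$. Then $r'-gr=\sum c_j'g/g_j$. Take the normalized trace to $\CC(g)$, which commutes with the derivative. For $j\ne j_0$ the element $g_j^2$ lies in $\CC(g)$ and is not a square there, so $g/g_j$ has trace zero. We obtain a rational function $R$ with $R'-gR=c'_{j_0}\ne0$. A finite pole of $R$ would be a pole of the left side. A nonzero polynomial $R$ would give the left side positive degree, and $R=0$ is not a solution. This is a contradiction.
\end{proof}

Call two nonconstant real functions \emph{affinely equivalent} if one is a real affine function of the other. The next result says that inequivalent neurons cannot cancel.

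\begin{Proposition}\label{prop:cancel}
Let $g_1,\dots,g_m$, with $m\ge1$, be nonconstant and pairwise affinely inequivalent functions computed by networks with activations in $\cE$. If $f_1,\dots,f_m\in\cE$ are not polynomials, then $\sum_jf_j(g_j)$ is not an affine function of $x$.
\end{Proposition}

\begin{proof}
Take $U=\R^d$. Write each $f_j$ as a polynomial plus a combination of as few atoms as possible. At least one atom occurs, and the atoms of $f_j$ are linearly independent modulo polynomials. A \emph{term} is one of these atoms, with its coefficient, evaluated at $g_j$. Atoms of the first two kinds give \emph{linear terms}, with \emph{exponent} $\lambda g_j$. A \emph{cubic term} $c\,\gamma(w)$, where $w=ag_j+b$, has exponent $p(w)$. The others are \emph{$\Phi$-terms}.

\emph{Step 1: a tower of fields.} We build $K_0=\CC(x)\subset K_1\subset\dots\subset K_n\subset\cK$. Go through the networks computing the $g_j$ in topological order, and then through the terms. When $e^y$ is needed, $y$ is already in the current field $K_{i-1}$. If $y$ is a constant plus a rational combination of earlier $y_l$, do nothing. Otherwise set
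\[
y_i=y,\qquad t_i=e^{y_i},\qquad K_i=K_{i-1}(e^{\kappa y_i}:\kappa\in\Q).
\]
When $\Phi(w)$ is needed, do nothing if $w$ is constant or equals $\pm w_l$ for an earlier $l$. Otherwise set $w_i=w$, $t_i=\Phi(w_i)$ and $K_i=K_{i-1}(t_i)$. In every case the needed function is now in the field.

The $d+n$ forms $\dd x_l$, $\omega(y_i)$, $\eta(w_i)$ lie in the span of the $\dd x_l$ and $\dd t_i$, and are independent by Proposition \ref{prop:forms}. Hence $x_1,\dots,x_d,t_1,\dots,t_n$ are algebraically independent. It follows that $K_n$ is an increasing union of purely transcendental extensions of $\CC$, and likewise of each $K_i$. In particular $K_i$ is algebraically closed in $K_n$.

The \emph{level} of a $\Phi$-term with argument $\pm w_i$ is $i$. The level of any other term is the largest $i$ for which $y_i$ occurs in its exponent. A term of level $i$ lies in $K_i$. Its argument or exponent is a nonconstant polynomial in $g_j$ that lies in $K_{i-1}$, so $g_j\in K_{i-1}$.

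From now on let $i$ be the largest level of a term. Then all $g_j$ lie in $K_{i-1}$. It suffices to show that the sum $S$ of the terms of level $i$ does not.

\emph{Step 2: the case $t_i=\Phi(w_i)$.} All terms of level $i$ come from one $j$, by affine inequivalence. So $S=P(g_j)t_i+P_1(g_j)$ for polynomials $P,P_1$. Independence of the atoms modulo polynomials gives $P\ne0$, and $S\notin K_{i-1}$.

\emph{Step 3: grouping the exponents.} Assume now $t_i=e^{y_i}$. Put two terms of level $i$ in the same \emph{group} if their exponents are proportional over $\Q$ modulo constants. The linear terms of a group all come from one $j$, again by affine inequivalence.

A group contains at most one cubic term. Indeed, suppose $p(w)=\kappa\,p(w')+c$ with $w,w'\in K_n$ real and nonconstant, $\kappa\in\Q\setminus\{0\}$ and $c\in\R$. The plane cubic $p(X)=\kappa\,p(X')+c$ has three distinct points at infinity, so it is smooth there. If it were smooth everywhere, it would have genus one. But $(w,w')$ defines a nonconstant rational map to it from an affine space, and so from a line, which is impossible. The cubic thus has a singular point, at which $p'(X)=p'(X')=0$. The two critical values of $p$ are opposite, nonzero and purely imaginary. This forces $c=0$ and $\kappa=\pm1$. As $p$ is odd and injective on $\R$, we get $w=\pm w'$. Two such terms would come from the same $j$, and their atoms would be dependent modulo polynomials by \eqref{eq:flip}.

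For each group choose $Y\in\operatorname{span}_\Q(y_l:l\le i)$, with a positive coefficient of $y_i$, such that every exponent in the group is a constant plus an integer multiple of $Y$. Let $w$ be the argument of the cubic term if there is one, and $w=g_j$ otherwise. If both kinds of term occur, the function $g_j$ of the linear terms equals $Ap(w)+A'$ for constants $A\neq0$ and $A'$. In all cases the sum of the group is $F(w,e^Y)$, where $F(X,Z)$ is a polynomial in $X$ with coefficients in $\CC(Z)$. By the form of the atoms,
\begin{equation}\label{eq:F}
F(X,Z)=\sum_{\nu\ne0}c_\nu Z^\nu+F_0(X,Z),\qquad c_\nu\in\CC,
\end{equation}
where the sum is finite and $F_0$ has no pole at $Z=0$ or $Z=\infty$.

The function $F$ depends on $Z$. If there is no cubic term, this is the independence of the atoms modulo polynomials. If there is one, then $F=F_1(p(X),Z)+XR(Z)$, with $F_1$ polynomial in its first variable and $R$ nonconstant. The $Z$-derivative of the first summand is zero or has degree in $X$ divisible by three, so it cannot cancel $XR'(Z)$.

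\emph{Step 4: groups do not cancel.} Choose $t=e^{y_i/N}$, with $N$ a positive integer, so that in every group $e^Y=h\,t^{\mu}$ with $\mu$ a positive integer and $h\in K_{i-1}$. The element $t$ is transcendental over $K_{i-1}$, and $S$ is a rational function of $t$ over this field. Suppose $S\in K_{i-1}$.

If some $F$ has a pole at $Z=\rho\in\CC\setminus\{0\}$, so does $F(w,Z)$, since $w$ is transcendental over $\CC$. The sum of this group then has a pole at each root of $ht^\mu=\rho$ in an algebraic closure of $K_{i-1}$. Another group, with data $Y',h',\mu'$, must have a pole at that root. The root then also solves $h't^{\mu'}=\rho'$ for some $\rho'\in\CC\setminus\{0\}$. Thus $e^{\mu'Y-\mu Y'}=h^{\mu'}/(h')^{\mu}$ is constant, and the two groups coincide, a contradiction.

So no $F_0$ in \eqref{eq:F} has a pole, and each is independent of $Z$. Every group therefore has some $c_\nu\neq0$, and the sum of all $c_\nu e^{\nu Y}$, over all groups, lies in $K_{i-1}$. The functions $e^{\nu Y}$ are pairwise distinct monomials, with rational exponents, in the $t_l$ with $l\le i$, and each involves $t_i$. This contradicts the algebraic independence established in Step 1.
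\end{proof}

\section{Proofs}\label{app:proofs}

We first deal with neurons whose pre-activations are affinely equivalent.

\begin{Lemma}\label{lem:copies}
Let $(a_l,b_l)$ be finitely many real pairs with $a_l\ne0$, no two of them twins. No nontrivial real linear combination of the functions $\sigma(a_lz+b_l)$ is a polynomial.
\end{Lemma}
\begin{proof}
Discard the terms with coefficient zero. For GELU and $\gamma$, we may assume that all $a_l<0$, by \eqref{eq:flip}. As $w\to-\infty$, we have $\mathrm{GELU}(w)\sim-\Phi'(w)$ and $\gamma(w)\sim we^{p(w)}$. The exponents for two distinct pairs differ by a nonconstant polynomial in $z$, so one term dominates as $z\to+\infty$. The combination tends to zero and is not identically zero, so it is not a polynomial.

For SiLU and Mish, change variables so that a term with largest $|a_l|$ is $\sigma(z)$, and continue meromorphically to $\CC$. The poles of SiLU nearest the real axis are $\pm\pi i$. Only the twin $\sigma(-z)$ could share the pole $\pi i$, so it survives in the sum.

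We have $\mathrm{Mish}(z)=z-2z/((1+e^z)^2+1)$. Its poles nearest the real axis are $z_0=\frac12\log2+\frac{3\pi i}4$ and $\bar z_0$. The only other term that could have a pole at $z_0$ is $\sigma(\log2-z)$. The two residues there are $r=z_0/(1+i)$ and $-\bar r$. They are linearly independent over $\R$, because $r$ is neither real nor purely imaginary. So the pole survives.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
All four activations lie in $\cE$. Let $g_1,\dots,g_m$ be nonconstant functions computed by $\sigma$-networks, no two of them twins. Then
\begin{equation}\label{eq:basis}
1,\ x_1,\dots,x_d,\ \sigma(g_1),\dots,\sigma(g_m)\quad\text{are linearly independent over }\R.
\end{equation}
To see this, group the terms of a relation by affine equivalence of the $g_j$. By Lemma \ref{lem:copies}, a group with a nonzero coefficient sums to $f(g)$ with $f\in\cE$ not a polynomial. Proposition \ref{prop:cancel} shows that there is no such group.

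In a reduced network the hidden pre-activations are nonconstant and no two are twins. We prove this along a topological order. If it holds for the vertices before $v$, their activations together with $1$ and the $x_i$ are independent by \eqref{eq:basis}. So $z_v$ can be constant only if $v$ has no incoming arrow, and it can be a twin of an earlier $z_q$ only if the rows of $v$ and $q$ are twins.

Now take two equivalent reduced networks. Unless $\sigma$ is Mish, flip each hidden vertex of the second whose pre-activation is the negative of a hidden pre-activation of the first. Every hidden vertex $r$ still has an outgoing arrow. Indeed, flipping $q$ leaves the column of $r$ unchanged if $W_{qr}=0$, and otherwise keeps the arrow $r\to q$.

Call two hidden vertices, one from each network, \emph{matched} if their pre-activations are equal. Also match corresponding inputs and corresponding outputs. Each vertex has at most one match. By \eqref{eq:basis}, the constant $1$ and the activations of the inputs and hidden vertices of both networks, with matched vertices counted once, are linearly independent.

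If non-input vertices $v$ and $v'$ are matched, compare coefficients in $z_v=z_{v'}$. The biases agree, and every parent of either vertex is matched to a parent of the other, with the same weight. Every hidden vertex has a path to an output, so all vertices are matched. The matching is the required relabelling. The converse and the last assertion follow from Lemma \ref{lem:moves}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:family}}]
If $z^2\in\cA$, the identity $(x_1+x_2)^2+(x_1-x_2)^2=2x_1^2+2x_2^2$ contradicts (2). Assume $z^2\notin\cA$. By taking finite differences we see that every polynomial in $\cA$ is affine.

Consider an irredundant network. The vertices of a bundle have the same parents, so we can order the bundles topologically. We claim that the $z_B$ are nonconstant and pairwise affinely inequivalent. Suppose this holds for the bundles before $B$. Their activations, together with $1$ and the $x_i$, are then linearly independent, by irredundancy and Proposition \ref{prop:cancel}. The incoming weight vector of $B$ is nonzero and not proportional to an earlier one, so the claim holds for $B$ too.

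Let $\cA_0=\{f\in\cA:f(0)=f'(0)=0\}$. Choose a representative $g_c$ for each affine equivalence class $c$ of hidden pre-activations of the two networks. By Proposition \ref{prop:cancel}, the sum of the space of affine functions and the spaces $\{f(g_c):f\in\cA_0\}$ is direct. Let $\pi_c$ be the projection on the summand $c$.

For a hidden vertex $v$ of class $c$, write $a_v=e_v+\alpha_vz_v+\beta_v$, with $e_v$ in the summand $c$ and $\alpha_v,\beta_v\in\R$. At the outputs put $e_v=0$ and $\alpha_v=0$. Regard $W$ as a square matrix on the non-input vertices, and let $\alpha=\operatorname{diag}(\alpha_v)$. Modulo affine functions of $x$ we have $z\equiv W(e+\alpha z)$. Since $W\alpha$ is nilpotent,
\[
z\equiv\widetilde We,\qquad \widetilde W=(I-W\alpha)^{-1}W .
\]
The columns of $\widetilde W$ indexed by one bundle are linearly independent, and $\widetilde W_{vq}\ne0$ only if $v$ is a proper descendant of $q$. Let $L_c$ be the span of the $e_q$ in the bundle of class $c$, and $L_c=0$ if there is no such bundle. Then $\pi_cz_v\in L_c$ for every $v$. If $B$ has class $c$, then $L_c\ne0$, and $L_c$ is spanned by the $\pi_cz_v$ with $v$ an output or in a later bundle. Define $L_c'$ in the same way for the second network.

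We show by downward induction on the bundles $B$ of the first network that $L_c\subset L_c'$, where $c$ is the class of $B$. This inclusion implies that the second network has a bundle of class $c$. Let $v$ be an output or a vertex in a later bundle. By equivalence or by the induction hypothesis, $z_v$ is an affine function of a pre-activation of the second network. Hence $\pi_cz_v\in L_c'$, which proves the inclusion. By symmetry, both networks have the same classes and $L_c=L'_c$. Finally $H_B=\operatorname{span}(1,g_c)+L_c$, which gives (2).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:shift}}]
Fix a consistent shift $u$. By consistency there is a $\Q$-linear map $\chi:\cO\to\R$ with $\chi(y_v)=u_v$ at the $\exp$- and $\log$-vertices, that vanishes on constants, on purely imaginary functions, and on the squares of the labels of the $\Phi$-vertices. Let $\Lambda$ be the $\Q$-span of the labels of the $\exp$- and $\log$-vertices, of those squares, and of the functions $\sqrt{-1}\,z_v$ at the $\sin$- and $\cos$-vertices.

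Apply Proposition \ref{prop:forms} to a basis of $\Lambda$ modulo constants and to the nonconstant labels of the $\Phi$-vertices, taken once up to sign. We obtain a $\CC$-derivation $D$ of $\cK$ with $Dx_l=0$ for all $l$, and
\begin{equation}\label{eq:D}
D(e^y)=e^y\big(Dy+\chi(y)\big)\quad(y\in\Lambda),\qquad D(\Phi(y_v))=\Phi'(y_v)\,Dy_v+u_v .
\end{equation}
The second formula holds at every $\Phi$-vertex, by consistency and because $\eta$ is odd and vanishes on constants.

Define $T:\cK\to\cK[[t]]$ by $Th=\sum_{n\ge0}(D^nh)\,t^n/n!$. It is a homomorphism of $\CC$-algebras and satisfies $\frac{d}{dt}Th=T(Dh)$. Let $\hat a_v\in\cK[[t]]$ be the Taylor series in $t$ of $a_v(x,tu)$. We claim that
\[
\hat a_v=Ta_v\quad\text{for every vertex }v .
\]
Both sides have constant term $a_v$, and they agree at the sources. We proceed in topological order. The claim passes through sums, products and reciprocals because $T$ is a homomorphism. It passes through square roots because a series with nonzero constant term is determined by that term and its square. For the remaining gates let $\hat z=Tz_v$, which by induction is the Taylor series of the shifted argument. Dots denote derivatives in $t$.
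\begin{itemize}
\item At an $\exp$-vertex, both series solve $\dot Y=Y(\dot{\hat z}+u_v)$, by \eqref{eq:D}. A formal solution is determined by its constant term.
\item At a $\log$-vertex, \eqref{eq:D} with $y=a_v$ gives $Da_v=Dz_v/z_v-u_v$. So both series have derivative $\dot{\hat z}/\hat z-u_v$.
\item At a $\sin$- or $\cos$-vertex, apply the argument for $\exp$ to $\pm\sqrt{-1}\,z_v$, on which $\chi$ vanishes.
\item At a $\Phi$-vertex, the same argument applied to $-z_v^2/2$ shows that $T(\Phi'(z_v))$ is the Taylor series of $\Phi'(z_v(x,tu))$. By \eqref{eq:D}, both series then have derivative $T(\Phi'(z_v))\,\dot{\hat z}+u_v$.
\end{itemize}
This proves the claim. If $a_v=a_w$, then $\hat a_v=Ta_v=Ta_w=\hat a_w$. Thus the analytic function $a_v(x,u)-a_w(x,u)$ vanishes to all orders at $u=0$ in every consistent direction. It therefore vanishes for all $(x,u)$ near $U\times\{0\}$ with $u$ consistent.
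\end{proof}

\end{document}
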